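\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Testing Predictive Parity at All Scores: A Uniform Limit Theorem under Arbitrary Within-User Dependence, with a Sharp Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive parity requires a model score to indicate the same expected outcome in every group. To test it when users contribute several dependent records, DiCiccio et al.\ proved that a user-weighted Nadaraya-Watson estimator is asymptotically normal at one fixed score, assuming $2+\delta$ moments. Under the same moment assumption, we show that the supremum of the studentized estimator over an interval of scores is distributed like that of a Gaussian process, with a finite-sample bound on the relative error of tail probabilities. Records of the same user may be arbitrarily dependent. With $M$ users, bandwidth $h$ and $0<\delta\le1$, the approximation holds when $Mh/\log^{1+2/\delta}(1/h)\to\infty$, and this threshold is sharp. Without studentization it can fail whenever $h$ is polynomially smaller than $M^{-\delta/(2+\delta)}$. We deduce an asymptotically exact bootstrap test. We also show that the classical critical value for independent data remains valid, and that it is exact if no outcome is determined by the user's other data.
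\end{abstract}

\section{Introduction}
An audit of predictive parity compares two regression curves, namely the expected outcome given the score in each of two groups. In lending, medical screening and online recommendation, the data for such an audit contain many records from the same person, and little is known about how those records depend on each other.

DiCiccio, Hsu, Yu, Nandy and Basu \cite{diciccio} estimate the curves by a Nadaraya-Watson estimator that gives all users equal weight. Their main result, Theorem 1 of \cite{diciccio}, is a central limit theorem at a single score. It yields a test at a fixed finite list of scores. Predictive parity concerns every score, however, so the natural statistic is the largest standardized gap between the curves.

Two difficulties arise in finding its distribution. First, with only $2+\delta$ moments, some kernel windows can be dominated by a single outcome, so neither the estimator nor its variance estimate need be uniformly well behaved. Second, one user can have records at distant scores, and the estimates at those scores can be perfectly correlated. We resolve both difficulties, with the following results.

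\begin{enumerate}
\item \textbf{A uniform limit theorem.} We approximate the law of the supremum of the studentized estimator by that of a Gaussian supremum, with a relative error bound that extends into the tail (Theorem \ref{thm:main}). We assume no exchangeability, no joint density of a user's scores, and no moment of the number of records.
\item \textbf{Critical values.} A sign-flip bootstrap has asymptotically exact level (Theorem \ref{thm:boot}). For any fixed data distribution, the Bickel-Rosenblatt critical value is valid, and it is exact under a mild condition (Theorem \ref{thm:gumbel}). We also obtain valid bands when the number of records per user diverges (Theorem \ref{thm:many}).
\item \textbf{The exact bandwidth threshold.} The condition $Mh/\log^{1+2/\delta}(1/h)\to\infty$ cannot be weakened, even with one record per user. For binary outcomes the threshold is $\log^3(1/h)$ (Theorem \ref{thm:sharp}).
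\end{enumerate}

Section \ref{sec:problem} describes the model and Section \ref{sec:testing} gives the main theorem and the tests. Section \ref{sec:sharp} treats sharpness, Section \ref{sec:many} treats users with many records, and Section \ref{sec:discussion} lists limitations. The proofs are in the appendices.

\medskip\noindent\textbf{Related Work:}
For clustered data, Shimizu \cite{shimizu} proves pointwise normality and uniform convergence rates with growing cluster sizes. Noack, Olma and Rothe \cite{noack} prove pointwise normality while allowing arbitrarily dependent regressors within a cluster. Limit laws for the maximal deviation go back to \cite{bickel,johnston} for independent data. In functional and longitudinal models they were obtained by Ma, Yang and Carroll \cite{ma}, by Zheng, Yang and H\"ardle \cite{zheng}, who recover the independent-data band under sparse sampling, and by Lou and Wu \cite{lou}, who treat sparse and dense sampling together.

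General Gaussian couplings \cite{cck14a,cmu} approximate the estimator before it is studentized. For example, Proposition 3.2 of \cite{cck14a} assumes $q\ge4$ moments and has an error term $(M^{1-2/q}h)^{-1/2}\log^{3/2}M$. A polynomial restriction of this kind is unavoidable on a deterministic scale (Remark \ref{rem:student}). To our knowledge, the polylogarithmic threshold for the studentized Nadaraya-Watson process under $2+\delta$ moments is new even for independent records.

We rely on the one-dimensional self-normalized moderate deviation theorem of Jing, Shao and Wang \cite{jsw}. The benefit of studentization for many simultaneous $t$-tests, and the role of the cubed logarithm there, are known from \cite{fhy}. For maxima of finitely many self-normalized sums, Chang et al.\ \cite{chang} assume a moment of the largest coordinate, which for kernel sums brings back the polynomial restriction. The preprint \cite{maxsn} gives Cram\'er-type Gaussian and bootstrap approximations under conditions on pairs of coordinates. Such approximations can fail when correlations tend to one; see the account in \cite{rect}. In our problem, correlations tend to one between neighboring scores and may equal one between distant scores. Our finite-dimensional step, Lemma \ref{lem:swap}, belongs to this line of work. It uses a smoothed maximum, as in \cite{cck13}, and Lindeberg replacement through the self-normalizing map, as suggested in Section 3 of \cite{chang}.

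\section{Problem Statement}\label{sec:problem}
User $m=1,\dots,M$ has a group $G_m$ from a finite set and a finite, random number $n_m\ge1$ of records $(Y_{m,i},S_{m,i})$, each consisting of an outcome and a score. We write
\[
\langle\varphi(Y,S)\rangle_m=\frac1{n_m}\sum_{i=1}^{n_m}\varphi(Y_{m,i},S_{m,i}).
\]
Let $(Y,S,G)$ be a uniformly chosen record of a user, with that user's group, and put $f_g(s)=E(Y\mid S=s,G=g)$. For exchangeable records this is the estimand of \cite{diciccio}. Fix a compact interval $I$ of positive length.

\begin{definition}
Groups $g_1$ and $g_2$ satisfy \textbf{predictive parity on $I$} if $f_{g_1}=f_{g_2}$ on $I$.
\end{definition}

We study $\theta=\sum_gw_gf_g$ for a fixed nonzero vector $w$. This covers both a single curve and the gap $f_{g_1}-f_{g_2}$. From now on $g$ ranges over the groups with $w_g\ne0$.

\section{Testing for Predictive Parity}\label{sec:testing}
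For a kernel $K$ and a bandwidth $h\in(0,1)$, let
\[
A_{m,g}(s)=\one\{G_m=g\}\Big\langle YK\Big(\frac{S-s}h\Big)\Big\rangle_m,\qquad
B_{m,g}(s)=\one\{G_m=g\}\Big\langle K\Big(\frac{S-s}h\Big)\Big\rangle_m .
\]
The estimator of \cite{diciccio} is $\hat f_g=\sum_mA_{m,g}/\sum_mB_{m,g}$. Its population version is $f_{g,h}=EA_{1,g}/EB_{1,g}$. Put $\hat\theta=\sum_gw_g\hat f_g$ and $\theta_h=\sum_gw_gf_{g,h}$. We studentize by the usual cluster-robust standard error:
\[
\hat X_m=\sum_gw_g\frac{A_{m,g}-\hat f_gB_{m,g}}{\sum_{m'}B_{m',g}},\qquad
\se=\Big(\sum_m\hat X_m^2\Big)^{1/2},\qquad
T(s)=\frac{\hat\theta(s)-\theta_h(s)}{\se(s)} .
\]
We set $T(s)=\infty$ if a denominator vanishes. Centering at $\theta_h$ lets us state the main theorem without smoothness assumptions. Corollary \ref{cor:test} removes the bias.

\subsection{Uniform Gaussian Approximation of the Nadaraya-Watson Estimator}
\subsubsection{Notation}
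Write $\|\varphi\|=\sup_{s\in I}|\varphi(s)|$, $\ell=\log(1/h)$ and $\bar K(u)=(1+|u|)^{-2}$. Define the following functions of $s$:
\begin{gather*}
X_{m,g}=A_{m,g}-f_{g,h}B_{m,g},\qquad \mu_g=M\,EB_{1,g},\qquad X_m=\sum_gw_gX_{m,g}/\mu_g,\\
\sigma^2=M\,EX_1^2,\qquad \xi_m=X_m/\sigma .
\end{gather*}
Let $Z$ be the centered Gaussian process with covariance $r(s,s')=M\,E\xi_1(s)\xi_1(s')$. It has unit variance. Errors will be measured by
\[
\eps(x)=\frac{(x^2+\ell)^{1+\delta/2}}{(Mh)^{\delta/2}}+h .
\]

\subsubsection{Assumptions}
Fix $\delta\in(0,1]$ and $C_0\ge1$. Let $I^+$ be the set of points within distance $1/C_0$ of $I$.
\begin{enumerate}
\item[A1] The users are independent and identically distributed. Their law may depend on $M$.
\item[A2] $E(|Y|^{2+\delta}\mid S)\le C_0$, and on $I^+$ the law of $S$ has a density bounded by $C_0$.
\item[A3] $EB_{1,g}(s)\ge h/C_0$ and $EX_{1,g}(s)^2\ge h/C_0$ for all $g$ and all $s\in I$.
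\item[B1] $K\in C^3$, $\int K=1$, and $|K^{(j)}|\le C_0\bar K$ for $0\le j\le3$.
\item[B2] As $M\to\infty$, $h\to0$ and $Mh/\ell^{1+2/\delta}\to\infty$.
\end{enumerate}

The moment condition in (A2) is that of \cite{diciccio}, and it concerns only one record at a time. Outcomes with three or more moments correspond to $\delta=1$. Condition (B1) admits the Gaussian kernel and its higher-order versions.

Assumption (A3) says that each group has data near $s$ and that $\sqrt{Mh}$, the rate in \cite{diciccio}, is the true rate. To give a sufficient condition, let $V_{m,i}$ be the conditional variance of $Y_{m,i}$ given all other data of user $m$, including $G_m$, $n_m$ and the scores. Let $b_g$ and $\omega_g$ be the densities on $I^+$ of the measures
\[
A\mapsto P(S\in A,G=g),\qquad A\mapsto E\Big[\one\{G_1=g\}\,n_1^{-3}\sum_iV_{1,i}\one\{S_{1,i}\in A\}\Big].
\]
For bounded functions $\varphi$ and $\varphi_0$,
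\begin{equation}\label{eq:noise}
E\big[\one\{G_1=g\}\langle Y\varphi(S)+\varphi_0(S)\rangle_1^2\big]\ge\int_{I^+}\varphi^2\omega_g .
\end{equation}
Indeed, on $\{n_1=k\}$ one conditions on everything except $Y_{1,i}$, bounds the second moment below by the variance, and averages over $i\le k$. Hence (A3) holds, for small $h$ and suitable $C_0$, if near $I$ the density $b_g$ is continuous and both $b_g$ and $\omega_g$ are bounded away from zero.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and (B1). There are $c,C>0$, depending only on $C_0,\delta,I$ and $w$, such that for every $x\ge0$ with $\eps(x)\le c$,
\begin{equation}\label{eq:relative}
\left|\frac{P(\|T\|>x)}{P(\|Z\|>x)}-1\right|\le C\eps(x)^{1/16}.
\end{equation}
Moreover,
\begin{equation}\label{eq:kolm}
\sup_x\big|P(\|T\|\le x)-P(\|Z\|\le x)\big|\le C\eps(0)^{1/16},
\end{equation}
and the right side tends to zero under (B2).
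\end{theorem}

Under (B2), the ratio in \eqref{eq:relative} thus tends to one for $x=o((Mh)^{\delta/(4+2\delta)})$. This is the range given by \cite{jsw} for a single $t$-statistic with sample size $Mh$.

\begin{remark}\label{rem:student}
Studentization is essential. Take one group, one record per user, uniform scores and $h=M^{-a}$ with $\delta/(2+\delta)<a<1$. Let $Y$ be symmetric and independent of $S$, with $P(|Y|>y)=y^{-b}$ for $y\ge1$, where $2+\delta<b<2/(1-a)$. The largest outcome with score in the middle half of $I$ has order $M^{1/b}$. At a score where that record has a fixed nonzero kernel weight, symmetry shows that the other records fail to offset it with probability at least $1/2$. Hence $\sqrt{Mh}\,\|\hat f_g-f_g\|$ exceeds a positive power of $M$ with probability at least $1/2-o(1)$. Theorem \ref{thm:main} nevertheless applies to $T$. When $\delta<1/d$, the example includes the bandwidth $M^{-1/(2d+1)}$ of \cite{diciccio}.
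\end{remark}

\subsection{Critical Values}
Let $e_1,\dots,e_M$ be independent random signs, independent of the data, and put $T^*=\sum_me_m\hat X_m/\se$. This is a version of the wild cluster bootstrap \cite{cgm}. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|T^*\|$ given the data.

\begin{theorem}\label{thm:boot}
Assume (A1)--(A3) and (B1), and let $\alpha\in(0,1)$. With $C$ depending also on $\alpha$,
\[
\big|P(\|T\|\le\hat c_\alpha)-(1-\alpha)\big|\le C\eps(0)^{1/24}.
\]
\end{theorem}

There is also a critical value that needs no simulation. Put $\Lambda=(\int K'^2/\int K^2)^{1/2}$ and
\[
t_h(y)=\Big(2\log\frac{|I|\Lambda}{\pi h}+2y\Big)^{1/2}.
\]

\begin{theorem}\label{thm:gumbel}
Assume (A1)--(A3), (B1) and (B2), for a law that does not depend on $M$. For every $y\in\mathbb R$,
\[
\liminf_{M\to\infty}P(\|T\|\le t_h(y))\ge\exp(-e^{-y}).
\]
If almost surely $V_{1,i}>0$ for all $i\le n_1$, then the probability converges to $\exp(-e^{-y})$.
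\end{theorem}

\begin{remark}
The last condition cannot simply be dropped. Give each user the records $(Y,U)$ and $(Y,U+1/2)$, where $U$ is uniform on $[0,1/2]$ and independent of $Y$. Take $I=[0,1]$ and a symmetric $K\ge0$ supported in $[-1,1]$. Then $Z(s+1/2)=Z(s)$ on $[h,1/2-h]$, and the proof of the first claim gives the larger lower bound $\exp(-e^{-y}/2)$. The bootstrap remains exact in this example.
\end{remark}

\begin{corollary}\label{cor:test}
Assume (A1)--(A3), (B1) and (B2) for a fixed law. Suppose that $b_g$ and $f_g$ have $d\ge1$ continuous derivatives near $I$, that $K$ decays faster than every power and has vanishing moments of orders $1,\dots,d$, and that $Mh^{2d+1}\ell=O(1)$. Then
\[
P\big(|\hat\theta(s)-\theta(s)|\le\hat c_\alpha\,\se(s)\text{ for all }s\in I\big)\to1-\alpha,
\]
and Theorem \ref{thm:gumbel} holds with $\theta$ in place of $\theta_h$. In particular, rejecting when $\|(\hat f_{g_1}-\hat f_{g_2})/\se\|>\hat c_\alpha$ gives a test of predictive parity on $I$ with asymptotic level $\alpha$.
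\end{corollary}

\section{Sharpness of the Bandwidth Condition}\label{sec:sharp}
The next result shows that (B2) cannot be relaxed even to a lower bound of the same order.

\begin{theorem}\label{thm:sharp}
Let $K$ satisfy (B1), vanish outside $[-1,1]$ and have $\int K^3\ne0$. Let $I=[1/4,3/4]$, and suppose that $h\to0$, $Mh/\ell\to\infty$ and $Mh=O(\ell^{1+2/\delta})$. For every $\beta>0$ there is a sequence of laws satisfying (A1)--(A3), with $C_0$ independent of $M$, such that
\[
\liminf_{M\to\infty}\ \sup_x\big\{P(\|T\|>x)-P(\|Z\|>x)\big\}\ge1-\beta .
\]
These laws have one group, one record per user, uniform scores on $[0,1]$, and outcomes independent of the scores. For $\delta=1$, the outcome can be Bernoulli with a fixed parameter.
\end{theorem}

The regression function in these examples is constant, so there is no smoothing bias. The failure is caused by skewness, and it makes Gaussian critical values reject too often.

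\section{Users with Many Records}\label{sec:many}
If every user has many records at different scores, the variance can be smaller than (A3) allows. To cover this case, let $\nu\in[1,1/h]$ depend on $M$. With $n$ records per user, the natural choice is $\nu=\min(n,1/h)$.
\begin{enumerate}
\item[A2$'$] Every user has $n_m\ge\nu$. Given $n_m$ and a latent user-level variable, the scores are independent with densities bounded by $C_0$. Also $E(|Y_{m,i}|^{2+\delta}\mid n_m,S_{m,1},\dots,S_{m,n_m})\le C_0$.
\item[A3$'$] $EB_{1,g}(s)\ge h/C_0$ and $EX_{1,g}(s)^2\ge h/(C_0\nu)$ for all $g$ and all $s\in I$.
\end{enumerate}
No model is imposed on the dependence among a user's outcomes.

\begin{theorem}\label{thm:many}
Assume (A1), (A2$'$), (A3$'$) and (B1). If $h\to0$ and $Mh\nu/\ell^{1+2/\delta}\to\infty$, then
\[
\liminf_{M\to\infty}P\big(\|T\|\le\max\{\hat c_\alpha,\sqrt{2\ell}\}\big)\ge1-\alpha .
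\]
If also $\nu h\ell\to0$, then the left side of \eqref{eq:kolm} tends to zero and $P(\|T\|\le\hat c_\alpha)\to1-\alpha$.
\end{theorem}

\section{Discussion}\label{sec:discussion}
The estimator of \cite{diciccio}, with its ordinary cluster-robust standard error, supports inference on a whole range of scores under the moment condition used for one score. The cost in bandwidth is exactly a factor $\log^{1+2/\delta}(1/h)$.

Some limitations remain. We do not claim that the exponents $1/16$ and $1/24$ are optimal. The kernel must be smooth, which excludes the Epanechnikov kernel allowed in the pointwise theorem. When $\nu h\ell$ does not tend to zero, Theorem \ref{thm:many} proves validity but not exactness, so it complements the dense-design results of \cite{lou} and does not replace them. Finally, the band can be wide in a window that contains an extreme outcome.

\appendix
\section{Proof of Theorem \ref{thm:main}}
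Put $q=2+\delta$ and $\lambda(t)=h^{-1}e^{-t^2/2}$, and let $\bar\Phi$ be the standard normal tail function. The proof has two parts. One user, however extreme, can raise a squared self-normalized sum by at most one. This gives an approximation error that is small relative to $\lambda(t)$ under any dependence. Then, because each user has total weight one, $P(\|Z\|>t)$ is shown to have order $\min\{1,\lambda(t)\}$.

To prepare for Theorem \ref{thm:many}, set $\nu=1$ under (A2)--(A3) and write $N=Mh\nu$. The lemmas hold in both settings unless stated otherwise. Throughout, $h$ is small, the constants $c,C$ may change from line to line, and self-normalized sums use $0/0=0$.

\subsection{Supporting results}
We use three facts.
\begin{enumerate}
\item[F1] (\cite{jsw}, Theorem 2.3.) Let $\zeta_i$ be independent and centered, and put $D=(\sum E\zeta_i^2)^{1/2}/(\sum E|\zeta_i|^q)^{1/q}$. For $0\le x\le D$,
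\[
P\Big(\sum\zeta_i\ge x\Big(\sum\zeta_i^2\Big)^{1/2}\Big)\le\bar\Phi(x)\big\{1+C((1+x)/D)^q\big\}.
\]
\item[F2] (Rice's bound; see \cite{davies}.) A centered Gaussian process $Z$ with unit variance and $C^1$ paths on an interval $J$ satisfies
\[
P\Big(\sup_J|Z|>t\Big)\le2\bar\Phi(t)+\frac{e^{-t^2/2}}\pi\int_J\sd Z'(s)\,ds .
\]
\item[F3] Let $\varphi$ be a random $C^1$ function on $[0,1]$. If $Ee^{\pm t\varphi(\tau)}$ and $Ee^{\pm t\varphi'(\tau)}$ are at most $e^{Ct^2}$ for all $\tau$, then $P(\sup|\varphi|>C't)\le2e^{-2t^2}$.
\end{enumerate}
For F3, use $\sup|\varphi|\le\int_0^1(|\varphi|+|\varphi'|)$ and Jensen's inequality to get $Ee^{t\sup|\varphi|/2}\le2e^{Ct^2}$.

Divide $I$ into $p=\lceil|I|/h\rceil$ equal cells $I_k$ with left endpoints $s_k$. Put
\[
\bar K_k(x)=\bar K((x-s_k)/h),\qquad H_{mk}=\langle\bar K_k(S)\rangle_m,\qquad D_{mk}=\langle(1+|Y|)\bar K_k(S)\rangle_m .
\]

\begin{lemma}\label{lem:env}
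We have $E(e^{\nu H_{1k}}-1)\le C\nu h$ and $\sigma\asymp N^{-1/2}$. For a suitable $C$, the variables $F_{mk}=C\nu N^{-1/2}D_{mk}$ satisfy
\[
\max_{0\le j\le3}\sup_{I_k}h^j|\xi_m^{(j)}|\le F_{mk},\qquad MEF_{1k}^2\le C,\qquad MEF_{1k}^q\le CN^{-\delta/2}.
\]
Thus $|r|\le R_{kl}:=MEF_{1k}F_{1l}$ on $I_k\times I_l$. Under (A2)--(A3),
\begin{equation}\label{eq:R}
\max_k\#\{l:R_{kl}>1/4\}\le C,\qquad\sum_{k,l}R_{kl}\le Ch^{-3/2}.
\end{equation}
\end{lemma}
\begin{proof}
We first prove the exponential bound and
\begin{equation}\label{eq:D}
E(\nu D_{1k})^a\le C\nu h\qquad(1\le a\le q).
\end{equation}
Under (A2), $E\bar K_k(S)\le Ch$, because the density is bounded on $I^+$ and $\bar K_k\le Ch^2$ outside $I^+$. Both bounds then follow from $H_{1k}\le1$ and Jensen's inequality for $\langle\cdot\rangle_1$. Under (A2$'$), conditional independence gives
\[
Ee^{\nu H_{1k}}\le E(1+C\nu h/n_1)^{n_1}\le1+C\nu h .
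\]
Minkowski's inequality conditional on the scores gives $E(\nu D_{1k})^a\le CE(\nu H_{1k})^a\le C\nu h$.

On $I_k$ and for $j\le3$, (B1) gives $h^j(|A_{m,g}^{(j)}|+|B_{m,g}^{(j)}|)\le CD_{mk}$. By \eqref{eq:D} and $\mu_g\ge cMh$, it follows that $h^j|f_{g,h}^{(j)}|\le C$ and $h^j|X_m^{(j)}|\le C\nu D_{mk}/N$. Hence $h^j|(\sigma^2)^{(j)}|\le C/N$. Since a user belongs to one group only, (A3) or (A3$'$) gives $\sigma^2\ge c/N$. The claims about $F_{mk}$ now follow from the chain rule and \eqref{eq:D}.

Finally, $\sum_k\bar K_k\le C$ everywhere. Under (A2), two applications of Cauchy-Schwarz give, for $a\in\mathbb R^p$,
\[
E\Big(\sum_ka_kD_{1k}\Big)^2\le C\,E\Big[(1+|Y|)^2\sum_ka_k^2\bar K_k(S)\Big]\le Ch\sum_ka_k^2 .
\]
So the positive semidefinite matrix $R$ has bounded operator norm. Each row therefore has bounded Euclidean norm, which implies \eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:gauss}
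For all $t\ge0$, $P(\|Z\|>t)\le C\lambda(t)$. Under (A2)--(A3), if $t^2\ge15\ell/8$, then
\[
P(\|Z\|>t)\ge\frac{\lambda(t)}{C+\lambda(t)} .
\]
\end{lemma}
\begin{proof}
The first claim follows from F2 and $\sd Z'\le C/h$.

For the second, form blocks of $L$ consecutive cells, where the constant $L$ exceeds the first bound in \eqref{eq:R}. Join two blocks if they contain cells $k,l$, one in each, with $R_{kl}>1/4$. This graph has bounded degree, so we can select at least $c/h$ blocks of which no two are joined.

A block with left endpoint $a$ contains a point $s$ with $r(a,s)\le1/4$, so that $\arccos r(a,s)>1$. By continuity, it contains points $u_j$ with $\arccos r(a,u_j)=j/t$ for $1\le j\le\lfloor t\rfloor$. Let $\mathcal N$ count the points of this form in the selected blocks at which $Z>t$. Then $E\mathcal N\asymp\lambda(t)$.

Within a block, the triangle inequality for angles gives $\vartheta:=\arccos r(u_j,u_{j'})\ge|j-j'|/t$. Consider the sum $Z(u_j)+Z(u_{j'})$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing,
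\[
P(Z(u_j)>t,\,Z(u_{j'})>t)\le\bar\Phi\big(t/\cos(\vartheta/2)\big)\le\bar\Phi(t)e^{-(j-j')^2/8}.
\]
These pairs contribute at most $C\lambda(t)$ to $\Var\mathcal N$.

Points in different selected blocks have $|r|\le1/4$. The derivative of a bivariate normal orthant probability in the correlation is the density at its corner. The covariance of two such exceedance indicators is therefore at most
\begin{equation}\label{eq:cov}
C|r|e^{-t^2/(1+|r|)}.
\end{equation}
Each cell holds at most $t$ points. By \eqref{eq:R} and $t^2\ge15\ell/8$, these pairs contribute at most
\[
Ct^2h^{-3/2}e^{-4t^2/5}\le C\lambda(t)\,t^2e^{-t^2/30}.
\]
Hence $\Var\mathcal N\le C\lambda(t)$, and the claim follows from $P(\mathcal N>0)\ge(E\mathcal N)^2/E\mathcal N^2$.
\end{proof}

The next two lemmas concern general summands $\xi_m$. In both, $t$ is at least a large constant and $\eps$ is at most a small constant. We write $W=\sum_m\xi_m/(\sum_m\xi_m^2)^{1/2}$, computed coordinatewise, and $Z$ is centered Gaussian with the covariance of $\sum_m\xi_m$.

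\begin{lemma}\label{lem:swap}
Let $\xi_1,\dots,\xi_M$ be i.i.d.\ centered vectors in $\mathbb R^J$ with $ME\xi_{1j}^2=1$ and $t^qME|\xi_{1j}|^q\le\eps$ for each $j$. Then
\[
\Big|P\big(\max_j|W_j|>t\big)-P\big(\max_j|Z_j|>t\big)\Big|\le C\eps^{1/4}J\bar\Phi(t).
\]
\end{lemma}
\begin{proof}
\emph{One-dimensional bounds.} Jensen's inequality gives $M^{-\delta/2}\le\eps t^{-q}$, so $M\ge t^6/\eps^2$. Let $z_1,\dots,z_M$ be independent centered Gaussian vectors with the covariance of $\xi_1$, independent of the $\xi_m$. Then $E|z_{1j}|^q\le2E|\xi_{1j}|^q$.

Take between $M/2$ and $M$ independent terms, each distributed as $\xi_{1j}$ or $z_{1j}$. Let $\tilde W$ be their self-normalized sum and $\tilde Q$ their sum of squares. Then
\begin{equation}\label{eq:one}
P(\tilde W^2>t^2-y)\le Ce^y\bar\Phi(t)\quad(y\ge0),\qquad P(\tilde Q<1/4)\le e^{-ct^4/\eps}.
\end{equation}
The first bound follows from F1, in which $D\ge t+1$, and from $\bar\Phi(x)\asymp e^{-x^2/2}/\sqrt{1+x^2}$. For the second, discard terms of modulus above $1/t$. The remaining squares have total mean at least $1/2-2\eps/t^2$ and total second moment at most $2\eps/t^4$. Now use, for independent $\zeta_i\ge0$,
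\begin{equation}\label{eq:lower}
P\Big(\sum(\zeta_i-E\zeta_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum E\zeta_i^2}\Big),
\end{equation}
which follows from $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

\emph{Smoothing.} Put $\eta=\eps^{1/4}$ and $\kappa=\eta/t^2$. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For vectors $x_1,\dots,x_M$ and $|y-t^2|\le1$, define
\[
U_j=\frac{(\sum_mx_{mj})^2}{\kappa+\sum_mx_{mj}^2},\qquad a_j=\frac{(U_j-y)_+}\eta,\qquad\Psi_y=\chi\Big(\sum_ja_j^4\Big).
\]
Then $\one\{\max U_j\ge y+\eta\}\le\Psi_y\le\one\{\max U_j>y\}$.

\emph{One replacement.} We replace the $\xi_m$ by the $z_m$ one at a time. Condition on the other $M-1$ vectors. In coordinate $j$, let $\Sigma_j$ be their sum and let $P_j$ be $\kappa$ plus their sum of squares. If the remaining vector is $x$, Cauchy-Schwarz gives
\[
U_j=\frac{(\Sigma_j+x_j)^2}{P_j+x_j^2}\le\frac{\Sigma_j^2}{P_j}+1 .
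\]
So, for every $x$, only the coordinates in $\mathcal A=\{j:\Sigma_j^2/P_j>t^2-2\}$ contribute to $\Psi_y$. Put
\[
\beta_j=\frac{t|x_j|}{\eta\sqrt{P_j}},\qquad\beta=\Big(\sum_{j\in\mathcal A}\beta_j^4\Big)^{1/4},
\]
and let $\psi(\tau)$ be the value of $\Psi_y$ when the remaining vector is $\tau x$. We claim that
\begin{equation}\label{eq:deriv}
|\psi^{(i)}(\tau)|\le C\beta^i\qquad\text{for }i=1,2,3\text{ and }|\tau|\beta\le1 .
\end{equation}
These derivatives vanish unless $\sum a_j^4\le1$, so assume that inequality at $\tau$. For $j\in\mathcal A$ put $v=\tau x_j/\sqrt{P_j}$, so that $|v|\le1/t$. We have $U_j=\phi(v)^2\le t^2+2$, where
\[
\phi(v)=\frac{\phi_0+v}{\sqrt{1+v^2}},\qquad\phi'(v)=\frac{1-\phi_0v}{(1+v^2)^{3/2}},\qquad\phi_0=\frac{\Sigma_j}{\sqrt{P_j}} .
\]
Thus $|\phi_0|\le Ct$, $|\phi'(v)|\le C$ and $|\phi''(v)|+|\phi'''(v)|\le Ct$. It follows that $|\partial_\tau^iU_j|\le C(\eta\beta_j)^i$, and so $|\partial_\tau^i(a_j^4)|\le Ca_j^{4-i}\beta_j^i$. By H\"older's inequality, the sum over $j\in\mathcal A$ is at most $C\beta^i$. The chain rule now proves \eqref{eq:deriv}.

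If $\beta\le1$, apply Taylor's theorem. If $\beta>1$, use $0\le\psi\le1$ and \eqref{eq:deriv} at $\tau=0$. In both cases,
\[
|\psi(1)-\psi(0)-\psi'(0)-\psi''(0)/2|\le C\min(\beta^2,\beta^3)\le C\beta^q\le C\sum_{j\in\mathcal A}\beta_j^q .
\]
The subtracted terms form a quadratic polynomial in $x$, so they have the same expectation for $x=\xi_m$ and $x=z_m$. By \eqref{eq:one},
\[
E\big[P_j^{-q/2}\one\{j\in\mathcal A\}\big]\le C\bar\Phi(t)+\kappa^{-3/2}e^{-ct^4/\eps}\le C\bar\Phi(t).
\]
Summing over the $M$ replacements gives
\begin{equation}\label{eq:swap}
|E\Psi_y(\xi)-E\Psi_y(z)|\le C\eps\eta^{-3}J\bar\Phi(t)=C\eta J\bar\Phi(t).
\end{equation}

\emph{Removing the smoothing.} For the $\xi_m$, we have $U_j\le W_j^2\le(1+4\kappa)U_j$ whenever the sum of squares is at least $1/4$. For the $z_m$, the sum of squares has the law of $\chi^2_M/M$. Hence $U_j\le Z_j^2\le(1+2\kappa)U_j$ except with probability $2e^{-M\kappa^2/8}$. Each exceptional probability is at most $C\eta\bar\Phi(t)$.

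Apply \eqref{eq:swap} at $y=t^2-5\eta$ and at $y=t^2$. Up to an error $C\eta J\bar\Phi(t)$, it places $P(\max W_j^2>t^2)$ between $P(\max Z_j^2>t^2+5\eta)$ and $P(\max Z_j^2>t^2-5\eta)$. By a union bound, these two probabilities differ by at most $C\eta J\bar\Phi(t)$.
\end{proof}

\begin{lemma}\label{lem:process}
Let $\xi_1,\dots,\xi_M$ be i.i.d.\ centered $C^3$ processes on $p$ disjoint copies of $[0,1]$, called cells, with $ME\xi_1^2\equiv1$. Suppose that on each cell $F_m=\max_{0\le j\le3}\sup|\xi_m^{(j)}|$ satisfies $MEF_1^2\le C$ and $t^qMEF_1^q\le\eps$. If $t_1$ and $t_2$ are within $\eps^{1/4}/t$ of $t$, then
\[
\big|P(\sup|W|>t_1)-P(\sup|Z|>t_2)\big|\le Cp\big(\eps^{1/8}e^{-t^2/2}+e^{-2t^2}\big).
\]
Also $P(\inf\sum_m\xi_m^2<1/4)\le Cpe^{-2t^2}$.
\end{lemma}
\begin{proof}
Put $a=\eps^{1/8}$. In each cell take $\lceil t/a\rceil+1$ equally spaced points, including the endpoints. The total number $J$ of grid points satisfies $J\bar\Phi(t)\le Cpe^{-t^2/2}/a$.

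\emph{The sum without outliers.} Fix a cell and let $\mathcal O=\{m:F_m>1/t\}$. Let $\bar\Sigma$, $\bar Q$ and $\bar W$ be the sum, the sum of squares and the self-normalized sum over $m\notin\mathcal O$. We claim that, except with probability $Ce^{-2t^2}$,
\begin{equation}\label{eq:good}
\max_{0\le j\le2}\sup|\bar\Sigma^{(j)}|\le Ct,\qquad\sum_{m\notin\mathcal O}F_m^2\le C,\qquad\inf\bar Q\ge1/4 .
\end{equation}
For $j\le3$, the variable $\zeta=\xi_1^{(j)}(\tau)\one\{F_1\le1/t\}$ has $|t\zeta|\le1$ and $|E\zeta|\le tEF_1^2$. Thus $Ee^{\pm t\zeta}\le1+2t^2EF_1^2$, and F3 gives the first bound. The second follows from
\[
E\exp(t^2F_1^2\one\{F_1\le1/t\})\le1+2t^2EF_1^2 .
\]
It implies $|\bar Q'|+|\bar Q''|\le C$. For the third bound it therefore suffices to have $\bar Q\ge1/2$ at a bounded number of points. At each point, $E\bar Q\ge1-\eps/t^2$ and the truncated fourth moments sum to at most $\eps/t^4$, so \eqref{eq:lower} applies. This proves \eqref{eq:good}, and with it the last claim of the lemma.

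On \eqref{eq:good} we have $|\bar W|+|\bar W''|\le Ct$. Linear interpolation gives
\begin{equation}\label{eq:grid}
\sup|\bar W|\le\max_{\rm grid}|\bar W|+Ca^2/t .
\end{equation}

\emph{Cells with outliers.} By Cauchy-Schwarz, $W^2\le\bar W^2+|\mathcal O|$. Suppose that \eqref{eq:good} holds, that $|\mathcal O|=k\ge1$, and that $|W|>t_1$ somewhere in the cell. Then $\bar W(\tau)^2>t^2-k-C$ at some grid point $\tau$.

For a fixed set $O$ of size $k$, let $W_{-O}$ be the untruncated self-normalized sum over $m\notin O$. It equals $\bar W$ on $\{\mathcal O=O\}$ and is independent of the summands in $O$. Hence
\[
P\big(\mathcal O=O,\ \bar W(\tau)^2>t^2-k-C\big)\le P(F_1>1/t)^k\cdot Ce^k\bar\Phi(t).
\]
Here we used \eqref{eq:one} when $k\le M/2$. When $k>M/2\ge t^2$, the factor $Ce^k\bar\Phi(t)$ exceeds one. Now $MP(F_1>1/t)\le\eps$. Summing over $O$, over $k$ and over the grid points of all cells gives at most
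\[
CJ\bar\Phi(t)\sum_{k\ge1}\frac{(e\eps)^k}{k!}\le C\eps J\bar\Phi(t).
\]
In a cell without outliers, $W=\bar W$. Therefore
\[
P(\max_{\rm grid}|W|>t_1)\le P(\sup|W|>t_1)\le P(\max_{\rm grid}|W|>t_1-Ca^2/t)+C\eps J\bar\Phi(t)+Cpe^{-2t^2}.
\]

\emph{The Gaussian process.} On each cell, $Z$ is a Gaussian element of the Sobolev space $H^3[0,1]$ whose squared norm has bounded mean. Gaussian concentration and Sobolev embedding give $\sup|Z''|\le Ct$ except with probability $Ce^{-2t^2}$. So \eqref{eq:grid} also holds for $Z$ outside an event of that probability.

All the thresholds that have appeared lie within $Ca^2/t$ of $t$. At each of them, Lemma \ref{lem:swap} compares the two grid maxima with error $Ca^2J\bar\Phi(t)$. By a union bound, moving between these thresholds changes the Gaussian grid probability by at most the same amount. Since $a^2J\bar\Phi(t)\le Cpae^{-t^2/2}$, the lemma follows.
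\end{proof}

We now return to the $\xi_m$ of Section \ref{sec:testing}.

\begin{lemma}\label{lem:denom}
Let $t\ge1$ and $t^6\le cN$. If $\nu=1$, it suffices that $t^2\le cN$. Except with probability $Cpe^{-2t^2}$, for all $g$ and uniformly on $I$,
\[
\Big|\sum_mB_{m,g}-\mu_g\Big|+\Big|\sum_me_mB_{m,g}\Big|\le\frac{Ct\mu_g}{\sqrt N},\qquad
\Big(\sum_mB_{m,g}^2\Big)^{1/2}\le\frac{C\mu_g}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be $\nu B_{1,g}(s)$ or $\nu hB_{1,g}'(s)$ for some $s\in I_k$, possibly multiplied by $e_1$. Then $|\zeta|\le C\nu H_{1k}$, so Lemma \ref{lem:env} gives $Ee^{u(\zeta-E\zeta)}\le e^{Cu^2\nu h}$ for $|u|\le c$. Take $u$ of order $\pm t/\sqrt N$ and apply F3 on each cell. Since $\nu\mu_g\asymp N$, the first bound follows.

For the second, put $L=1$ if $\nu=1$ and $L=2t^2+\log N$ otherwise. In both cases $L^2t^2\le CN$ and $P(\max_m\nu H_{mk}>L)\le Ce^{-2t^2}$. Also
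\[
E\exp\Big(L^{-2}\sum_m(\nu H_{mk})^2\one\{\nu H_{mk}\le L\}\Big)\le e^{CN/L^2}.
\]
Thus $\sum_m(\nu H_{mk})^2\le CN$ except with probability $Ce^{-2t^2}$. A union bound over the cells finishes the proof.
\end{proof}

Write $\Pi(t)=P(\|Z\|\le t)$ and $\hat\Pi(t)=P(\|T^*\|\le t\mid\text{data})$.

\begin{lemma}\label{lem:key}
Let $t^2\ge\ell$ and $t^qN^{-\delta/2}+h\le\eps\le c$. Then
\[
|P(\|T\|\le t)-\Pi(t)|+E\big(\hat\Pi(t)-\Pi(t)\big)^2\le C\lambda(t)\eps^{1/8}.
\]
Also $\inf_I\se\ge cN^{-1/2}$ except with probability $Ch$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:env}, Lemma \ref{lem:process} applies, with $C\eps$ in place of $\eps$, to the $\xi_m$, to the $e_m\xi_m$, and to their single-group versions. Let $W^*$ be the self-normalized sum of the $e_m\xi_m$.

Fix $s$, and let $x_g,\hat x_g\in\mathbb R^M$ collect the group-$g$ terms of $X_m$ and $\hat X_m$. Vectors of different groups have disjoint supports. Write $|\cdot|_2$ for the Euclidean norm. Lemma \ref{lem:process} at level $2t$, together with F2, shows that except with probability $Cpe^{-2t^2}$,
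\[
\Big|\sum_mx_{m,g}\Big|\le2t|x_g|_2,\qquad\Big|\sum_me_mx_{m,g}\Big|\le2t|x_g|_2\qquad\text{for all }s,g .
\]
Work on this event and on the event of Lemma \ref{lem:denom}. Then $\rho_g:=\mu_g/\sum_mB_{m,g}=1+O(t/\sqrt N)$. We have the identities
\[
w_g(\hat f_g-f_{g,h})=\rho_g\sum_mx_{m,g},\qquad
\hat x_{m,g}=\rho_g\Big(x_{m,g}-w_g(\hat f_g-f_{g,h})\frac{B_{m,g}}{\mu_g}\Big).
\]
They give $|\hat x_g-x_g|_2\le CtN^{-1/2}|x_g|_2$, and hence $\se=(1+O(t/\sqrt N))|X|_2$. They also show that the numerators of $T$ and $T^*$ differ from $\sum X_m$ and $\sum e_mX_m$ by at most $Ct^2N^{-1/2}|X|_2$. Since $|W|+|W^*|\le Ct$ and $N\ge t^6/\eps^2$,
\[
\|T-W\|+\|T^*-W^*\|\le Ct^2/\sqrt N\le\eps^{1/4}/t .
\]
Note that $pe^{-2t^2}\le Ch\min\{1,\lambda(t)\}$. Lemma \ref{lem:process} now gives the bound for $T$, the bound on $\se$, and
\[
E\hat\Pi(t)=\Pi(t)+O(\lambda(t)\eps^{1/8}).
\]

For the second moment we use Hoeffding's device \cite{hoeffding}. Draw a second, independent sign vector $e'$, and apply Lemma \ref{lem:process} on $2p$ cells to $(e_m\xi_m,e'_m\xi_m)$. The matching Gaussian process consists of two independent copies of $Z$. Thus $E\hat\Pi(t)^2=\Pi(t)^2+O(\lambda(t)\eps^{1/8})$. Expanding the square completes the proof.
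\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\eps=\eps(x)$, and define $t_*$ by $\lambda(t_*)=\eps^{-1/16}$. Since $h\le\eps\le1$, we have $15\ell/8\le t_*^2\le2\ell$. Let $t=\max(x,t_*)$. Lemma \ref{lem:key}, applied with $3\eps$, and Lemma \ref{lem:gauss} give
\[
\left|\frac{P(\|T\|>t)}{P(\|Z\|>t)}-1\right|\le C(1+\lambda(t))\eps^{1/8}\le C\eps^{1/16}.
\]
This proves \eqref{eq:relative} if $x\ge t_*$. If $x<t_*$, the same bound and Lemma \ref{lem:gauss} show that both tail probabilities at $t_*$ are at least $1-C\eps^{1/16}$. By monotonicity the same is true at $x$, and \eqref{eq:relative} follows.

For \eqref{eq:kolm} we may assume that $\eps(0)$ is small. If $x^2\le4\ell$, then $\eps(x)\le12\eps(0)$ and \eqref{eq:relative} applies. At $x^2=4\ell$, and hence beyond it, both tail probabilities are at most $Ch$.
\end{proof}

\section{Proof of Other Results}
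We use Corollary 2.1 of \cite{cck14b}: a bounded, separable, centered Gaussian process with unit variance satisfies $P(|\,\|Z\|-x|\le u)\le4u(E\|Z\|+1)$. By Lemma \ref{lem:gauss}, this gives
\begin{equation}\label{eq:anti}
\Pi(x+u)-\Pi(x-u)\le Cu\sqrt\ell .
\end{equation}
In particular, $\Pi$ is continuous.

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Put $\rho=\eps(0)^{1/24}$, which we may assume is small. Choose $t_\pm$ with $\Pi(t_\pm)=1-\alpha\pm\rho$. Lemma \ref{lem:gauss} gives $\lambda(t_\pm)\asymp1$. By Lemma \ref{lem:key} and Chebyshev's inequality,
\[
\hat\Pi(t_-)<1-\alpha<\hat\Pi(t_+)
\]
except with probability $C\eps(0)^{1/8}/\rho^2=C\rho$. On that event, $t_-\le\hat c_\alpha\le t_+$. Lemma \ref{lem:key} also gives $P(\|T\|\le t_\pm)=1-\alpha+O(\rho)$, and the claim follows.
\end{proof}

The next lemma explains why the constant in Theorem \ref{thm:gumbel} does not involve the dependence.

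\begin{lemma}\label{lem:speed}
Under the assumptions of the first claim of Theorem \ref{thm:gumbel}, $h\sd Z'(s)$ is bounded and converges to $\Lambda$ in Lebesgue measure on $I$.
\end{lemma}
\begin{proof}
Boundedness follows from Lemma \ref{lem:env}. Records with scores outside $I^+$ change the kernel averages below by $O(h^2)$ in $L^2$, so we omit them. We also drop the user index. Put $\tilde Y_i=\one\{G=g\}(Y_i-f_g(S_i))$ and $X^L=\langle\tilde YL((S-s)/h)\rangle$ for $L\in\{K,K'\}$. Split the double sum in $h^{-1}EX^{L_1}X^{L_2}$ according to whether $S_i=S_j$.

The measure
\[
A\mapsto E\Big[n^{-2}\sum_{i,j}\tilde Y_i\tilde Y_j\one\{S_i=S_j\in A\}\Big]
\]
is dominated by $E\langle\tilde Y^2\one\{S\in A\}\rangle\le C|A|$. It therefore has a bounded density $\tau_g$. By Lebesgue differentiation, the tied part converges to $\tau_g(s)\int L_1L_2$ for almost every $s$. The integral over $s$ of the modulus of the untied part is at most
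\[
C\,E\Big[n^{-2}\sum_{i,j:\,S_i\ne S_j}|\tilde Y_i\tilde Y_j|\,(\bar K*\bar K)\Big(\frac{S_i-S_j}h\Big)\Big].
\]
This tends to zero by dominated convergence, because $n^{-2}\sum_{i,j}|\tilde Y_i\tilde Y_j|\le\langle\tilde Y^2\rangle$.

The functions $b_g$, $f_gb_g$ and $f_g^2b_g$ are bounded on $I^+$. Let $s\in I$ be a Lebesgue point of all three. Since $\int K=1$ and $\int K'=0$,
\[
\frac{\mu_g(s)}{Mh}\to b_g(s)\ge\frac1{C_0},\qquad\frac{h\mu_g'(s)}{Mh}\to0,\qquad f_{g,h}(s)\to f_g(s),\qquad hf_{g,h}'(s)\to0 .
\]
Also $\int(f_g(x)-f_{g,h}(s))^2\bar K((x-s)/h)^2b_g(x)\,dx=o(h)$. By Jensen's inequality, $X_{1,g}-X^K$ and $hX_{1,g}'+X^{K'}$ are therefore $o(\sqrt h)$ in $L^2$.

Put $\tau=\sum_gw_g^2\tau_g/b_g^2$. Using $\int KK'=0$, we obtain, in measure,
\[
M^2h\,\big(EX_1^2,\ EX_1hX_1',\ E(hX_1')^2\big)\to\tau\cdot\Big(\int K^2,\ 0,\ \int K'^2\Big).
\]
By (A3), $\tau$ is bounded away from zero almost everywhere. The lemma follows from
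\[
h^2\Var Z'=\frac{E(hX_1')^2}{EX_1^2}-\Big(\frac{EX_1hX_1'}{EX_1^2}\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gumbel}]
By Theorem \ref{thm:main}, it suffices to study $\Pi(t)$ at $t=t_h(y)$.

\emph{Lower bound.} Let $\pi_k=P(\sup_{I_k}|Z|>t)$. By F2 and Lemma \ref{lem:speed}, $\max_k\pi_k\to0$ and $\sum_k\pi_k\le e^{-y}+o(1)$. The Gaussian correlation inequality \cite{royen} states that symmetric convex sets are nonnegatively correlated under any centered Gaussian law. Applying it on finite grids and refining them gives
\[
\Pi(t)\ge\prod_k(1-\pi_k)\ge\exp(-e^{-y})-o(1).
\]

\emph{Upper bound.} If all $V_{1,i}>0$, then $\omega_g>0$ almost everywhere on $I$. Fix a group $g$ and small numbers $\eta,\gamma>0$, and let $\mathcal I=\{s\in I:\omega_g(s)\ge\eta\}$. By Lemma \ref{lem:speed} and the Lebesgue density theorem, there are sets $\mathcal I_h\subset\mathcal I$ with $|\mathcal I_h|\to|\mathcal I|$ on which, uniformly,
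\[
h\sd Z'(s)\to\Lambda,\qquad\int\one\{s+hu\notin\mathcal I\}\bar K(u)^2du\to0 .
\]
Place intervals of length $\gamma h$ in $I$, separated by gaps of length $\gamma^2h$, and keep those that meet $\mathcal I_h$. At least $(|\mathcal I|-\gamma|I|-o(1))/(\gamma h)$ intervals are kept. The second limit above holds uniformly on the kept intervals.

Since $h^2\sd Z''\le C$, points $s,s'$ in the same kept interval satisfy
\begin{equation}\label{eq:within}
0\le r(s,s')\le1-\frac{\Lambda_\gamma^2(s-s')^2}{2h^2}\le\cos\frac{\Lambda_\gamma(s-s')}h,\qquad\Lambda_\gamma=\Lambda-C\gamma .
\end{equation}
For points in different kept intervals, put $v=(s'-s)/h$, so that $|v|\ge\gamma^2$. By \eqref{eq:noise}, there are $a,a'$ with moduli in $[c,C]$ such that
\[
2\pm2r(s,s')\ge\eta\Big(\int\big(aK(u)\pm a'K(u-v)\big)^2du-o(1)\Big).
\]
The autocorrelation of $K$ is continuous, vanishes at infinity and has modulus less than one at every $v\ne0$. Hence $|r(s,s')|\le1-c_1$ for some $c_1>0$ depending on $\eta$ and $\gamma$.

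We use Theorem 2.1 of \cite{lishao}. For centered Gaussian vectors $\zeta^1,\zeta^0$ with unit variances and correlations $r^1,r^0$, it gives
\[
P(\max\zeta^1\le t)-P(\max\zeta^0\le t)\le\frac1{2\pi}\sum_{i<j}(\arcsin r^1_{ij}-\arcsin r^0_{ij})_+\exp\Big(\frac{-t^2}{1+\max(|r^1_{ij}|,|r^0_{ij}|)}\Big).
\]
Take $\lceil\ell\rceil$ equally spaced points, including the endpoints, in each kept interval. Let $\zeta^1$ list $\pm Z$ at these points. For each interval and sign, let $\zeta^0$ list the values of an independent copy of
\[
U\cos(\Lambda_\gamma s/h)+U'\sin(\Lambda_\gamma s/h),
\]
where $U,U'$ are independent standard normal variables. By \eqref{eq:within}, pairs from the same interval contribute nothing to the comparison sum. By \eqref{eq:R}, the other pairs contribute at most
\[
C_\gamma\ell^2\big(h^{-3/2}e^{-4t^2/5}+h^{-1}e^{-t^2/(2-c_1)}\big),
\]
which tends to zero because $e^{-t^2}\asymp h^2$.

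One cosine process exceeds $t$ on its grid if the angle of $(U,U')$ lies in a given arc of length $\gamma\Lambda_\gamma$ and its radius exceeds $t/\cos(C/\ell)$. This has probability $(1-o(1))\gamma\Lambda_\gamma e^{-t^2/2}/(2\pi)$. Therefore
\[
\limsup\Pi(t)\le\exp\Big\{-e^{-y}\Big(\frac{|\mathcal I|}{|I|}-\gamma\Big)\frac{\Lambda_\gamma}\Lambda\Big\}.
\]
Let $\gamma\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Taylor expansion of $b_g$ and $f_gb_g$ gives $\|\theta_h-\theta\|=o(h^d)$. By the last claim of Lemma \ref{lem:key},
\[
\|(\theta_h-\theta)/\se\|=o_P\big(\sqrt{Mh^{2d+1}}\big)=o_P(\ell^{-1/2}).
\]
By \eqref{eq:anti}, the left side of \eqref{eq:kolm} still tends to zero after $\theta_h$ is replaced by $\theta$. This is the only property of $T$ needed for the limits in Theorems \ref{thm:boot} and \ref{thm:gumbel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
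Here $N=Mh$, and unnamed constants depend only on $K$. In the models of the theorem, $|T|$ is invariant under affine changes of $Y$, and the law of $Z$ does not depend on the law of $Y$. Fix a small $\eta>0$ depending only on $K$, then a large $A$, and then a large $L$.

\emph{The outcome.} We choose $Y$ with mean zero, variance one and bounded $q$th moment such that, for large $M$ and with $\gamma=|EY^3|$,
\begin{equation}\label{eq:Y}
|Y|\le\eta\sqrt{N/\ell},\qquad E|Y|^3\le2\gamma,\qquad\gamma\ge L,\qquad\gamma\ell^{3/2}/\sqrt N\ge L .
\end{equation}
For $\delta=1$, a standardized Bernoulli variable with a small fixed parameter works, since $N=O(\ell^3)$. For $\delta<1$, put $a=\frac12\eta\sqrt{N/\ell}$ and $\pi_0=L'a^{-q}$, and take
\[
Y=\sqrt{1-a^2\pi_0(1-\pi_0)}\;\zeta+a(\zeta'-\pi_0),
\]
where $\zeta$ is a random sign and $\zeta'$ is an independent Bernoulli$(\pi_0)$ variable. Then $\gamma\sim E|Y|^3\sim L'a^{1-\delta}\to\infty$. Moreover, $\gamma\ell^{3/2}/\sqrt N$ has order $L'\ell^{1+\delta/2}N^{-\delta/2}$, so \eqref{eq:Y} holds for a large fixed $L'$. In both cases, change the sign of $Y$ if necessary so that $EY^3\int K^3<0$.

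\emph{One block.} Place $\lfloor1/(8h)\rfloor$ disjoint blocks of length $4h$ in $I$. Since $N/\ell\to\infty$, with probability tending to one every block contains between $2N$ and $8N$ scores. Condition on such counts. The blocks are then independent.

Consider a block with $k$ scores and rescale it to $[-2,2]$. The scores $U_1,\dots,U_k$ are then i.i.d.\ uniform on that interval. For $v\in[0,1]$ and $\vartheta>0$, define
\[
x_m(v)=\vartheta Y_mK(U_m-v),\qquad\psi(x)=x-x^2/2,\qquad\mathcal L(v)=\sum_m\psi(x_m(v)).
\]
This linearization is the one used in \cite{jsw}. At the corresponding score, $W^2\ge2\mathcal L(v)$. The law of $x=x_1(v)$ does not depend on $v$.

Put $u^2=kEx^2$, and restrict $\vartheta$ so that $\ell\le u^2\le3\ell$. Then $\vartheta\asymp\sqrt{\ell/N}$ and $|x|\le C\eta$. Let $\Gamma=\log Ee^{\mathcal L(v)}$, and let $\mu$ be the mean of $\mathcal L(v)$ under the law with density $e^{\mathcal L(v)-\Gamma}$. We have
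\[
e^{\psi(x)}=1+x-x^3/3+O(x^4),\qquad\psi(x)e^{\psi(x)}=x+x^2/2+O(|x|^3).
\]
By \eqref{eq:Y}, $-Ex^3\asymp\vartheta^3\gamma$ and $Ex^4\le C\eta\vartheta^3\gamma$. For small $\eta$, it follows that
\[
c\gamma\ell^{3/2}/\sqrt N\le\Gamma\le C\eta u^2,\qquad\mu=(1/2+O(\eta))u^2 .
\]
By continuity, we can choose $\vartheta$ so that $\mu-\Gamma=\ell-A$.

Let $P_{v,v'}$ have density proportional to $e^{(\mathcal L(v)+\mathcal L(v'))/2}$. Under this law the records are i.i.d., each with a density ratio in $[1/2,2]$. Thus $\mathcal L(v)$ is a sum of i.i.d.\ terms bounded by one, with total variance of order $u^2$. The Berry-Esseen error is therefore $O(1/u)$. For a large constant $D$, the event $\mathcal E_v=\{|\mathcal L(v)-\mu|\le D\}$ consequently satisfies
\[
P_{v,v}(\mathcal E_v)\ge c/u,\qquad P_{v,v'}(\mathcal E_v)\le C/u .
\]
For $v,v'\in[0,1]$ we have $\int(K(z-v)-K(z-v'))^2dz\ge c(v-v')^2$. Hence
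\[
Ee^{(\mathcal L(v)+\mathcal L(v'))/2}=\Big(Ee^{\psi(x)}-\tfrac12E\big(e^{\psi(x_1(v))/2}-e^{\psi(x_1(v'))/2}\big)^2\Big)^k\le e^{\Gamma-cu^2(v-v')^2}.
\]
Undoing the changes of measure, and using $e^{\Gamma-\mu}=he^A$, we get
\[
P(\mathcal E_v)\ge\frac{che^A}u,\qquad P(\mathcal E_v\cap\mathcal E_{v'})\le\frac{Che^A}ue^{-cu^2(v-v')^2}.
\]
Apply the second moment inequality on the grid $v=j/u$, $1\le j\le u$. It shows that some $\mathcal E_v$ occurs with probability at least $che^A$.

\emph{All blocks.} By independence, with probability at least $1-\exp(-ce^A)-o(1)$, some $s\in I$ has
\[
W(s)^2\ge z^2:=2\ell-2A-2D+c\gamma\ell^{3/2}/\sqrt N,
\]
where $z^2\le4\ell$. For one group, the triangle inequality for $\se$ gives
\[
|T|\ge\frac{|W|}{1+|W|\,(\sum_mB_{m,g}^2)^{1/2}/|\sum_mB_{m,g}|}.
\]
By Lemma \ref{lem:denom} with $t^2=\ell$, the ratio involving the $B_{m,g}$ is at most $C/\sqrt N$ on $I$, with probability tending to one. On both events,
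\[
\|T\|^2\ge z^2-C\ell^{3/2}/\sqrt N>2\ell+A,
\]
where the last step uses \eqref{eq:Y} with $L$ large. On the other hand, F2 gives $P(\|Z\|^2>2\ell+A)\le Ce^{-A/2}$. It remains to choose $A$ with $\exp(-ce^A)+Ce^{-A/2}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Fix a small $\rho>0$, choose $z$ with $\Pi(z)=1-\alpha-\rho$, and put $t=\max\{z,\sqrt{2\ell}\}$. Then $\lambda(t)\le1$, and the first part of Lemma \ref{lem:gauss} gives $t^2\le2\ell+C$. By Lemma \ref{lem:key},
\[
P(\|T\|\le t)\ge1-\alpha-\rho-o(1).
\]
If $t=z$, the same lemma gives $P(\hat c_\alpha<z)\to0$. So in either case $\max\{\hat c_\alpha,\sqrt{2\ell}\}\ge t$ with probability tending to one. Letting $\rho\to0$ proves the first claim.

Now suppose that $\nu h\ell\to0$. Separate the diagonal and off-diagonal terms in $EH_{1k}H_{1l}$, and use $\bar K*\bar K\le C\bar K$. This gives
\[
R_{kl}\le\frac{C\nu}hEH_{1k}H_{1l}\le C\big(\nu h+\bar K(k-l)\big).
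\]
Hence the first bound in \eqref{eq:R} holds, and the construction in Lemma \ref{lem:gauss} applies. Fix $\lambda_0>0$ and choose $t$ with $\lambda(t)=\lambda_0$. In the sum of the covariances \eqref{eq:cov}, cells with $|k-l|\le\ell$ contribute at most $Ct^2\ell h^{-1}e^{-4t^2/5}=o(1)$. For the remaining cells $R_{kl}=o(1/\ell)$, so they contribute $t^2h^{-2}e^{-t^2}o(1/\ell)=o(1)$. Therefore $\limsup\Pi(t)\le C/\lambda_0$.

Together with the first part of Lemma \ref{lem:gauss}, this shows that $\|Z\|^2-2\ell$ is tight. By Lemma \ref{lem:key}, $P(\|T\|\le t)-\Pi(t)\to0$ uniformly while $t^2-2\ell$ stays bounded. Tightness and monotonicity extend this to all $t$. Finally, repeat the proof of Theorem \ref{thm:boot} with $\rho$ fixed, and then let $\rho\to0$.
\end{proof}

\end{document}
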